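# Eliminating Auxiliary Predicates with Conditional Literals and Arithmetic: An Exact Characterization for Finite Integer Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional literal can sometimes take the place of an auxiliary predicate in an answer set program. Hansen and Lierler, who gave SM-based semantics to programs combining conditional literals with arithmetic, left the general form of this simplification as future work. In this paper, we settle its scope for programs whose inputs are finite, and whose inputs and outputs use only integers and a fixed finite set of constants. The main result characterizes exactly the input-output behaviors that can be obtained without auxiliary predicates. It implies that all auxiliary predicates, including recursive and guessed ones, can be effectively eliminated from every safe program whose answer sets are finite. For safe programs and finite answer sets, we also determine when elimination can be made valid in every context. The resulting programs are in general unsafe, and we prove that this is unavoidable. Adding exponentiation to the language restores safety when the integers in answer sets are elementarily bounded.

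## 1 Introduction

Answer Set Programming (ASP) encodings usually contain predicates that belong neither to the input nor to the output. These auxiliary predicates complicate verification. A specification does not mention them, and two encodings of one problem need not share them. The verification methods developed for ANTHEM in [4,5] also forbid defining them recursively.

Hansen and Lierler [10] observed that a conditional literal removes the auxiliary predicate from the usual graph coloring encoding, and they proposed to study how this process generalizes. In their example, a nonrecursive definition is unfolded into a constraint. Listing 1, which checks that every vertex of a graph is reachable from a root, cannot be unfolded in that way.

**Listing 1.** A reachability test.
```
reach(R) :- root(R).
reach(Y) :- reach(X), edge(X,Y).
:- vtx(V), not reach(V).
```

Yet $reach/1$ can be eliminated, because the language of [10] has arithmetic as well. Suppose that the graph is finite and its vertices are positive integers. Let $r(X)$ abbreviate the remainder $N\setminus(1+X\times M)$. Then Listing 1 can be replaced by the constraint

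$$\bot \text{ :- } vtx(V);\ r(V)\ne0;\ \big(r(R)=0 : root(R)\big);\ \big(r(Y)=0 : edge(X,Y),\, r(X)=0\big). \tag{1}$$

The integers $M,N$ encode a set of vertices, as in Gödel's $\beta$-function. The conditional literals compare that set with the whole graph.

This paper determines how far the combination of the two features goes. Throughout, inputs are finite, and the arguments of input and output atoms are integers or members of a fixed finite set of constants.

- **Theorem 1** characterizes the behaviors of programs without auxiliary predicates. They are the $\Pi^1_1$ classes whose finite members satisfy two arithmetical conditions. With auxiliary predicates one obtains exactly the $\Sigma^1_2$ classes, and one unary auxiliary predicate always suffices.
- **Theorem 2** eliminates all auxiliary predicates from every safe program whose answer sets are finite. For safe programs without private recursion, infinite answer sets are covered too.
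- **Theorem 3** says exactly when a safe program has a replacement without auxiliary predicates that preserves finite answer sets in every context. This is always so when the auxiliary predicates are stratified.
- **Theorem 4** makes the result of elimination safe and tight, provided that exponentiation is added to the language and the integers in answer sets are elementarily bounded.

Proposition 5 shows that the restrictions are needed. Elimination fails without conditional literals, without arithmetic, on inputs with arbitrary symbolic constants, and on infinite inputs. Without exponentiation it cannot preserve safety. These are results about expressibility, and the programs we construct are not meant for efficient grounding.

Earlier results on the expressive power of non-ground programs allow additional predicates or a change of representation. Marek, Nerode, and Remmel [13] described the stable models of finite normal programs up to a recursive coding. Eiter and Gottlob [3] and Zhang and Zhang [19] studied disjunctive programs with auxiliary symbols available. Heuer and Wernhard [11] use interpolation to synthesize a strongly equivalent program in a given vocabulary when one exists, in a language without conditional literals or arithmetic.

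The closest precedents are propositional. Cabalar and Ferraris [2] showed that programs over a finite set of atoms can describe every possible class of here-and-there models. Gonçalves, Knorr, and Leite [9] found the exact criterion for forgetting atoms in every context. Applied to a non-ground program, their constructions give a different program for each grounding. Ours give one finite program for all inputs.

Section 2 reviews the language. Section 3 shows how conditional literals inspect an interpretation. Section 4 contains the main results, and Section 5 discusses their limits. The propositions are proved in the appendix.

## 2 Review: Syntax and Semantics of Logic Programs

### 2.1 Programs and Answer Sets

We use the language of [10]. The *precomputed terms* are, in increasing order, $\mathit{inf}$, the numerals, the symbolic constants, and $\mathit{sup}$. We identify numerals with integers and assume that the order is decidable.

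*Terms* are formed from precomputed terms and variables by the operations $+$, $-$, $\times$, $/$, $\setminus$, $..$ and $|\cdot|$. A ground term $t$ has a finite computable set $[t]$ of *values*. A precomputed term is its own only value, and an operation is applied to all integer values of its arguments. Here $/$ and $\setminus$ are quotient and remainder, and $m..n$ is an interval. For instance, $a+1$ and $1/0$ have no values.

A *basic literal* is an atom preceded by at most two occurrences of *not*. A *conditional literal* has the form $l_0:l_1,\dots,l_m$. Its *conditions* $l_1,\dots,l_m$ are basic literals or comparisons, and $l_0$ is a basic literal, a comparison, or $\bot$. It is *unconditional* if $m=0$. A *rule* has the form

$$Hd \text{ :- } B_1;\dots;B_n,$$

where the $B_i$ are conditional literals. The head $Hd$ is an atom (a basic rule), an atom in braces (a choice rule), or $\bot$ (a constraint). A variable is *global* if it occurs in $Hd$, or occurs in some $B_i$ but not in the conditions of that $B_i$. The other variables are *local*. A *program* is a finite set of rules.

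The translation $\tau$ into infinitary formulas [8,10] is as follows. An *instance* of a rule is obtained by substituting precomputed terms for its global variables.

- The ground literals $p(\mathbf t)$, $not\ p(\mathbf t)$ and $not\ not\ p(\mathbf t)$ become the disjunctions over $\mathbf r\in[\mathbf t]$ of $p(\mathbf r)$, $\neg p(\mathbf r)$ and $\neg\neg p(\mathbf r)$, respectively.
- A ground comparison becomes $\top$ if it holds for some values of its terms, and $\bot$ otherwise.
- A conditional literal becomes the conjunction of the implications $\tau l_1\wedge\dots\wedge\tau l_m\to\tau l_0$ over all substitutions of precomputed terms for its local variables.
- An instance becomes the implication from its body to its head. The heads $p(\mathbf t)$ and $\{p(\mathbf t)\}$ become the conjunctions over $\mathbf r\in[\mathbf t]$ of $p(\mathbf r)$ and of $p(\mathbf r)\vee\neg p(\mathbf r)$, respectively.

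We identify a program with the set of translations of its instances.

An *HT-interpretation* is a pair $\langle H,T\rangle$ of sets of precomputed atoms with $H\subseteq T$. It satisfies an atom if the atom is in $H$. Conjunctions and disjunctions are evaluated as usual. It satisfies $F\to G$ if $T\models F\to G$ classically, and $\langle H,T\rangle\models F$ implies $\langle H,T\rangle\models G$. The formula $\neg F$ stands for $F\to\bot$.

A set $T$ is an *answer set* of $\Pi$ if $T\models\Pi$ and there is no $H\subsetneq T$ with $\langle H,T\rangle\models\Pi$. By [10, Theorem 2], the SM-based semantics gives the same answer sets.

### 2.2 Inputs, Outputs and Behaviors

The following notions are adapted from [4,5]. Fix disjoint finite sets $In$ and $Out$ of predicate symbols, and a finite set $C$ of precomputed terms other than numerals.

The symbols in $In\cup Out$, and the atoms formed from them, are *public*. The other predicate symbols of a program are *auxiliary* (in [4,5], private). A program without such symbols is *auxiliary-free*. Input symbols may not occur in the heads of a program's rules.

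A public atom is *admissible* if its arguments belong to $\mathbb Z\cup C$. The set of admissible atoms is denoted by $\mathcal A$. We write $T^{in}$ and $T^{out}$ for the input and output atoms of a set $T$. An *input* is a finite subset of $\mathcal A^{in}$, viewed as a set of facts.

**Definition 1.** The *behavior* $\mathcal B(\Pi)$ of a program $\Pi$ consists of the public parts of the answer sets of $\Pi\cup I$, for all inputs $I$. A *specification* is any class of sets $T\subseteq\mathcal A$ with $T^{in}$ finite.

Every atom in an answer set of $\Pi\cup I$ belongs to $I$ or has a predicate symbol that occurs in a head of $\Pi$ (Fact 2 in the appendix). Hence a member $T$ of $\mathcal B(\Pi)$ comes from the input $T^{in}$. If $\Pi$ is auxiliary-free and $T$ is a set of public atoms such that $T^{in}$ is an input, then

$$T\in\mathcal B(\Pi)\iff T\models\Pi\ \text{ and }\ \langle H,T\rangle\not\models\Pi\text{ whenever }T^{in}\subseteq H\subsetneq T. \tag{2}$$

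### 2.3 Safety and Stratification

Let $L$ be a list of basic literals and comparisons, and let $V$ be a set of variables. The variables *bound by $L$ from $V$* form the least set that

- includes $V$,
- contains every variable that is itself an argument of an unnegated atom of $L$, and
- contains $X$ whenever $X=t$ is in $L$ and the set contains all variables of $t$.

A rule is *safe* if its unconditional body elements bind its global variables from $\emptyset$, and the conditions of each conditional literal bind its local variables from the global ones. A program is safe if all its rules are.

For a finite set $S$ of atoms, $\|S\|$ is the largest absolute value of a numeral in $S$, or $0$ if there is none. The classes $\Sigma^0_n,\Pi^0_n,\Sigma^1_n,\Pi^1_n$ are the usual lightface ones [16]. Sets of atoms are treated as sets of natural numbers, and finite sets of atoms can also be treated as numbers.

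**Proposition 1.** *Let $\Pi$ be a program.*

*(a) The relation $\langle H,T\rangle\models\Pi$ between $H$ and $T$ is $\Pi^0_2$. Hence the relation "$S$ is an answer set of $\Pi\cup I$" is $\Pi^1_1$.*

*(b) If $\Pi$ is safe, one can compute a number $c$ with the following property. For finite $T$, the truth of $\langle H,T\rangle\models\Pi$ is unchanged when all variables are restricted to any set that contains the non-numerals occurring in $\Pi$ or $T$ and the integers of absolute value at most $(\|T\|+2)^c$. In particular, this relation is decidable for finite $T$.*

*(c) If $\Pi$ is safe, every non-numeral argument in an answer set of $\Pi\cup I$ occurs in $\Pi\cup I$.*

The auxiliary symbols of $\Pi$ are *stratified* if none of them occurs in the head of a choice rule, and they can be assigned levels as follows. In a rule whose head has level $\ell$, every auxiliary symbol in the body has level below $\ell$, except that unconditional unnegated atoms may have level $\ell$.

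If the exception is not needed, then $\Pi$ has *no private recursion* [5]. Neither condition restricts the occurrences of public symbols.

**Proposition 2.** *Suppose that the auxiliary symbols of $\Pi$ are stratified. There is an arithmetically definable map $\Phi$ from sets of public atoms to sets of auxiliary atoms with the following property. For any set $J$ of public facts, every answer set of $\Pi\cup J$ with public part $T$ equals $T\cup\Phi(T)$. If $\Pi$ is safe and has no private recursion, then $\Phi(T)$ is finite for finite $T$.*

## 3 Describing HT-interpretations via Conditional Literals

### 3.1 Preliminaries: Two Normal Forms

We use two classical results. Both are effective in a definition of the given set.

The first is the Davis–Putnam–Robinson–Matiyasevich theorem [14], in the following form. For every $\Sigma^0_2$ set $W\subseteq\mathbb N^d$ there is a polynomial $P$ with integer coefficients such that

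$$\mathbf w\in W\iff\exists u\in\mathbb N\ \ \forall\mathbf z\in\mathbb Z^s\ \ P(\mathbf w,u,\mathbf z)\ne0. \tag{3}$$

The second is Kleene's normal form [16]. For every $\Pi^1_1$ class $\mathcal B$ of subsets of $\mathbb N$ there is a decidable relation $R$ such that

$$T\notin\mathcal B\iff\exists f\in\mathbb N^{\mathbb N}\ \ \forall n\ \ R\big(n,\,T\cap[0,n),\,f{\restriction}n\big). \tag{4}$$

### 3.2 Snapshots

A *pattern* is a public atom $\alpha(\mathbf X)$ whose arguments are members of $C$ or pairwise distinct variables. Up to renaming, there are finitely many patterns $\alpha_0,\dots,\alpha_{h-1}$. Each admissible atom is obtained from exactly one of them by substituting integers for the variables.

We associate with $\alpha_j(\mathbf X)$ the polynomial term $\iota_j(\mathbf X)=j+h\cdot\rho(\mathbf X)$, where

$$\rho()=0,\qquad\rho(\mathbf X,Y)=\pi\big(\rho(\mathbf X),\,2Y^2+Y\big),\qquad\pi(x,y)=(x+y)^2+x.$$

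The maps $y\mapsto2y^2+y$ on $\mathbb Z$ and $\pi$ on $\mathbb N^2$ are injections into $\mathbb N$. Thus the terms $\iota_j$ assign distinct natural numbers to admissible atoms. The number of an atom is at least the absolute value of each of its integer arguments, so these numbers form a decidable set.

From now on we identify an admissible atom with its number, so that $\mathcal A\subseteq\mathbb N$.

**Definition 2.** For $H\subseteq T\subseteq\mathcal A$ and $k\in\mathbb N$, the *$k$-th snapshot* of $\langle H,T\rangle$ is the triple $\big(k,\ H\cap[0,k),\ T\cap[0,k)\big)$.

Auxiliary-free rules can apply an arbitrary $\Sigma^0_2$ test to a snapshot.

**Proposition 3.** *(a) From a $\Sigma^0_2$ set $W$ of finite subsets of $\mathcal A$, one can compute finitely many auxiliary-free constraints with the following property. An HT-interpretation $\langle H,T\rangle$ over the public atoms violates them iff $T\not\subseteq\mathcal A$, or $T$ is finite and $T\in W$.*

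*(b) From $\Sigma^0_2$ sets $W_1,W_2,W_3$ of snapshots, one can compute finitely many auxiliary-free choice rules with the following property. For $H\subseteq T\subseteq\mathcal A$, the pair $\langle H,T\rangle$ violates them iff $T\setminus H$ contains an output atom and one of these conditions holds for some $k$:*

1. *the $k$-th snapshot is in $W_1$;*
2. *the $k$-th snapshot is in $W_2$, and $T\setminus H\subseteq[0,k)$;*
3. *the $k$-th snapshot is in $W_3$, and $T\subseteq[0,k)$.*

We refer to these as violations of *types* 1, 2 and 3.

Part (b) requires a rule body to test that an atom is absent from $H$, whereas negation only looks at $T$. We use the head of the rule for this purpose. If $a\in T\setminus H$, then the implication $b\to a$ holds exactly when $b\notin H$. That implications in rule bodies can do the work of disjunctive heads is known from the propositional case [6].

**Example 1.** Constraint (1) shows the coding used in the proof. If its body holds, then the vertices $x$ with $r(x)=0$ form a set that contains the roots, is closed under edges, and omits $V$.

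Conversely, let all vertices be at most $k$, and take $M=k!$. The numbers $1+xM$ for $1\le x\le k$ are pairwise coprime. If $N$ is their product over the reachable vertices, then the body holds for every unreachable vertex $V$.

Proposition 3 yields a non-ground counterpart of the theorem of Cabalar and Ferraris [2]. Their construction uses one rule for each countermodel. Here finitely many rules exclude infinitely many countermodels.

**Proposition 4.** *Let $In=\emptyset$, and let $\mathcal M$ be a set of pairs $\langle H,T\rangle$ with $H\subseteq T\subseteq\mathcal A$ and $T$ finite. The following are equivalent:*

- *for some auxiliary-free program, $\mathcal M$ is the set of all its HT-models of this form;*
- *$\mathcal M$ is $\Pi^0_2$, and $\langle H,T\rangle\in\mathcal M$ implies $\langle T,T\rangle\in\mathcal M$.*

*The program can be computed from a $\Pi^0_2$ definition of $\mathcal M$.*

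## 4 Eliminating Auxiliary Predicates

### 4.1 The Behaviors of Auxiliary-free Programs

We now state the main result.

**Theorem 1.** *A specification $\mathcal B$ is the behavior of an auxiliary-free program if and only if*

*(i) $\mathcal B$ is $\Pi^1_1$,*

*(ii) the set of finite members of $\mathcal B$ is the intersection of a $\Sigma^0_2$ set and a $\Pi^0_2$ set, and*

*(iii) the set $\mathcal B_\emptyset=\{T\in\mathcal B\mid T^{out}=\emptyset\}$ is $\Pi^0_2$.*

*The program can be computed from definitions witnessing (i)–(iii).*

*A specification is the behavior of some program if and only if it is $\Sigma^1_2$. In that case one unary auxiliary symbol suffices.*

The idea is that the witness $f$ in (4) can be stored in the difference $T\setminus H$. The minimality condition in the definition of an answer set then quantifies over all witnesses.

*Proof.* **Necessity.** Apply Proposition 1(a) to (2). This gives (i). For finite $T$, the first conjunct of (2) is $\Pi^0_2$, and the second is a finite conjunction of $\Sigma^0_2$ conditions, uniformly in $T$. This gives (ii). The second conjunct is vacuous when $T^{out}=\emptyset$, which gives (iii).

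**Sufficiency.** Choose $R$ as in (4). Write the set of finite members of $\mathcal B$ as $E\cap F$, where $E$ is $\Sigma^0_2$ and $F$ is $\Pi^0_2$. By (iii), the set

$$F'=\mathcal B_\emptyset\cup\{T\in F\mid T^{out}\ne\emptyset\}$$

is $\Pi^0_2$.

For $H\subseteq T\subseteq\mathcal A$, list $T^{out}$ as $o_0<o_1<\cdots$, and list $D=T^{out}\setminus H$ as $o_{j_0}<o_{j_1}<\cdots$. The *gap sequence* $g$ of $\langle H,T\rangle$ has length $|D|$ and is given by

$$g(0)=j_0,\qquad g(i+1)=j_{i+1}-j_i-1.$$

The same definitions apply to a snapshot $(k,H,T)$. The gap sequence of a snapshot of a pair is an initial segment of the gap sequence of the pair. Define three sets of snapshots:

- $(k,H,T)\in W_1$ if $|D|\ge2$ and $R(n,T\cap[0,n),g{\restriction}n)$ fails for some $n\le|D|$;
- $(k,H,T)\in W_2$ if $D\ne\emptyset$ and $D\ne\{\max T^{out}\}$;
- $(k,H,T)\in W_3$ if $T\in E$.

In the first clause $n\le|D|\le k$, so passing to the snapshot does not change $T\cap[0,n)$. The sets $W_1$ and $W_2$ are decidable, and $W_3$ is $\Sigma^0_2$.

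Let $\Pi$ consist of the constraints of Proposition 3(a) for the complement of $F'$, and the choice rules of Proposition 3(b) for $W_1,W_2,W_3$. The constraints exclude inadmissible atoms. So consider $T\subseteq\mathcal A$ with $T^{in}$ finite. Choice rules are classically true, and therefore

$$T\models\Pi\iff T\text{ is infinite or }T\in F'.$$

Call $H$ a *candidate* if $T^{in}\subseteq H\subsetneq T$. For a candidate, $D=T\setminus H$ is a nonempty set of output atoms. By (2), $T\in\mathcal B(\Pi)$ iff $T\models\Pi$ and every candidate violates the choice rules.

*Case 1: $T^{out}$ is empty.* There are no candidates. Thus $T\in\mathcal B(\Pi)$ iff $T\in F'$ iff $T\in\mathcal B$.

*Case 2: $T^{out}$ is finite and nonempty.* A candidate with $D\ne\{\max T^{out}\}$ has a violation of type 2, for any sufficiently large $k$.

Consider the one remaining candidate, with $D=\{\max T^{out}\}$. It has no violation of type 1, because $|D|=1$. It has none of type 2, because $D\subseteq[0,k)$ implies $T^{out}\subseteq[0,k)$. It has a violation of type 3 iff $T\in E$. Thus $T\in\mathcal B(\Pi)$ iff $T\in F\cap E$ iff $T\in\mathcal B$.

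*Case 3: $T^{out}$ is infinite.* A candidate with finite $D$ has a violation of type 2: take $k$ above an element of $T^{out}$ that is greater than $\max D$.

A candidate with infinite $D$ has no violation of type 2 or 3. Its gap sequence $g$ is infinite, and it has a violation of type 1 iff $R(n,T\cap[0,n),g{\restriction}n)$ fails for some $n$. Since $T^{out}$ is infinite, every $f\in\mathbb N^{\mathbb N}$ is the gap sequence of such a candidate. By (4), all candidates violate the choice rules iff $T\in\mathcal B$.

Hence $\mathcal B(\Pi)=\mathcal B$. All steps of the construction are effective.

**Programs with auxiliary symbols.** A behavior is a projection of a $\Pi^1_1$ relation by Proposition 1(a), so it is $\Sigma^1_2$.

Conversely, let $\mathcal B$ be a $\Sigma^1_2$ specification. Coding functions by infinite sets, we can write

$$\mathcal B=\{T\mid Q(T,U)\text{ for some infinite }U\subseteq\mathbb N\},$$

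where $Q$ is $\Pi^1_1$. Add a new output symbol $q/1$. The sets $T\cup\{q(n)\mid n\in U\}$, for infinite $U$ satisfying $Q(T,U)$, form a $\Pi^1_1$ specification without finite members. By the first part, this specification is the behavior of a program whose symbols are among $In$, $Out$ and $q/1$. When $q/1$ is declared auxiliary, that program has behavior $\mathcal B$. ∎

If $Out$ contains a symbol of positive arity, then some $\Sigma^1_2$ specifications are not $\Pi^1_1$. The last auxiliary symbol therefore cannot always be removed.

Theorem 1 is also a converse to the semantics of [10]. That semantics describes the answer sets of a program by a universal second-order sentence. On infinite subsets of $\mathcal A$ with finite input part, every universal second-order property is in turn described by a program in the same predicate symbols.

### 4.2 Safe Programs

**Theorem 2.** *Let $\Pi$ be a safe program, and let $C$ contain the non-numeral precomputed terms occurring in its terms.*

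*(a) One can compute an auxiliary-free program $\Pi'$ whose behavior consists exactly of the public parts of the finite answer sets of $\Pi\cup I$, for all inputs $I$. In particular, $\mathcal B(\Pi')=\mathcal B(\Pi)$ if these programs have only finite answer sets.*

*(b) Suppose that the auxiliary symbols of $\Pi$ are stratified and that, for every input $I$, each answer set of $\Pi\cup I$ with a finite public part is finite. Then one can compute an auxiliary-free program $\Pi'$ with $\mathcal B(\Pi')=\mathcal B(\Pi)$. Both assumptions hold if $\Pi$ has no private recursion.*

*Proof.* By Proposition 1(c), $\mathcal B(\Pi)$ is a specification. Let $\mathcal F$ be the set of public parts of the finite answer sets. By Proposition 1(b), it is decidable whether a finite set is an answer set of $\Pi\cup I$. So $\mathcal F$ is computably enumerable.

(a) As a class of subsets of $\mathcal A$, $\mathcal F$ is arithmetical, and hence $\Pi^1_1$. Computably enumerable sets are both $\Sigma^0_2$ and $\Pi^0_2$. Thus Theorem 1 applies to $\mathcal F$.

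(b) By Proposition 2, $T\in\mathcal B(\Pi)$ iff $T^{in}$ is an input and $T\cup\Phi(T)$ is an answer set of $\Pi\cup T^{in}$. This condition is $\Pi^1_1$ by Proposition 1(a), since $\Phi$ is arithmetical. The finite members of $\mathcal B(\Pi)$ form the set $\mathcal F$. Thus Theorem 1 applies to $\mathcal B(\Pi)$. The last claim follows from Proposition 2. ∎

Part (a) places no restriction on how the auxiliary symbols are used. They may be guessed by choice rules, or defined by recursion through negation and conditional literals.

### 4.3 Elimination in Every Context

Modular verification calls for a replacement that remains correct when other rules are added. In the theory of forgetting, this requirement is called *strong persistence* [12].

In this subsection $In=\emptyset$, so that every public symbol may occur in heads. A *context* for $\Pi$ is any program $\Gamma$ that does not contain the auxiliary symbols of $\Pi$. It may have further symbols of its own.

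For a set $\Delta$ of formulas, take its finite answer sets whose public atoms are admissible, and delete from them the auxiliary atoms of $\Pi$. Denote the resulting class by $\mathrm{Fin}(\Delta)$.

**Definition 3.** A set $\Delta$ of infinitary formulas over the public atoms *replaces* $\Pi$ if $\mathrm{Fin}(\Delta\cup\Gamma)=\mathrm{Fin}(\Pi\cup\Gamma)$ for every context $\Gamma$.

For finite $T\subseteq\mathcal A$, let $\mathrm{Ext}_\Pi(T)$ consist of the finite sets $U$ of auxiliary atoms such that $T\cup U$ is an answer set of $\Pi\cup T$. For such $U$, let

$$V_\Pi(T,U)=\{H\subsetneq T\mid\langle H\cup U',\,T\cup U\rangle\models\Pi\text{ for some }U'\subseteq U\}.$$

Condition (c) below is the negation of criterion $\Omega$ of Gonçalves, Knorr, and Leite [9]. The semantic part of the proof follows their propositional argument. The new point is that their criterion is the only obstacle even when a single finite program is required.

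**Theorem 3.** *For a safe program $\Pi$, the following are equivalent.*

*(a) Some auxiliary-free program replaces $\Pi$.*

*(b) Some set of infinitary formulas over the public atoms replaces $\Pi$.*

*(c) For every finite $T\subseteq\mathcal A$, the family $\{V_\Pi(T,U)\mid U\in\mathrm{Ext}_\Pi(T)\}$ is empty or has a least element under inclusion.*

*When these conditions hold, the program in (a) can be computed from $\Pi$. They hold whenever the auxiliary symbols of $\Pi$ are stratified.*

*Proof.* Define $\mathrm{Ext}_\Gamma$ and $V_\Gamma$ in the same way, using the non-public symbols of $\Gamma$. Let $U$ and $G$ be finite sets of non-public atoms of $\Pi$ and of $\Gamma$. Then $T\cup U\cup G$ is an answer set of $\Pi\cup\Gamma$ iff

$$U\in\mathrm{Ext}_\Pi(T),\qquad G\in\mathrm{Ext}_\Gamma(T),\qquad V_\Pi(T,U)\cap V_\Gamma(T,G)=\emptyset. \tag{5}$$

Indeed, the two programs share only public symbols. The first two conditions say that $T\cup U\cup G$ is a model and that no proper subset including $T$ gives an HT-model. The third says the same about subsets that do not include $T$.

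The equivalence also holds with a set $\Delta$ of formulas over the public atoms in place of $\Pi$. In that case $\mathrm{Ext}_\Delta(T)$ is $\{\emptyset\}$ if $T\models\Delta$, and is empty otherwise.

The implication from (a) to (b) is trivial.

*From (b) to (c).* Let $\Delta$ replace $\Pi$, and let $\mathrm{Ext}_\Pi(T)\ne\emptyset$. For any family $\mathcal X$ of proper subsets of $T$, Proposition 4 provides a context $\Gamma$ in the public symbols with $T\models\Gamma$ and $V_\Gamma(T,\emptyset)=\mathcal X$.

Taking $\mathcal X=\emptyset$ shows that $T\models\Delta$. Put $\mathcal D=V_\Delta(T,\emptyset)$. By (5), for every $\mathcal X$,

$$\mathcal D\cap\mathcal X=\emptyset\iff V_\Pi(T,U)\cap\mathcal X=\emptyset\text{ for some }U\in\mathrm{Ext}_\Pi(T).$$

Taking $\mathcal X$ to be the complement of $V_\Pi(T,U)$ gives $\mathcal D\subseteq V_\Pi(T,U)$ for every $U$. Taking it to be the complement of $\mathcal D$ gives $V_\Pi(T,U)\subseteq\mathcal D$ for some $U$. So $\mathcal D$ is the least element.

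*From (c) to (a).* Let $\mathcal M$ consist of the pairs $\langle H,T\rangle$, with $T\subseteq\mathcal A$ finite, such that

- $\mathrm{Ext}_\Pi(T)\ne\emptyset$, and
- $H=T$, or $H\in V_\Pi(T,U)$ for all $U\in\mathrm{Ext}_\Pi(T)$.

By Proposition 1(b), the first condition is $\Sigma^0_1$ and the second is $\Pi^0_1$. So Proposition 4 computes an auxiliary-free program $\Pi'$ for $\mathcal M$.

We have $T\models\Pi'$ iff $\mathrm{Ext}_\Pi(T)\ne\emptyset$. In that case $V_{\Pi'}(T,\emptyset)$ is the least of the sets $V_\Pi(T,U)$. A set is disjoint from the least member of a family iff it is disjoint from some member. By (5), $\Pi'$ replaces $\Pi$.

Finally, in the stratified case $\mathrm{Ext}_\Pi(T)\subseteq\{\Phi(T)\}$ by Proposition 2, so (c) holds. ∎

## 5 The Limits of Elimination

### 5.1 Necessity of the Assumptions

A program with $Out=\emptyset$ *accepts* an input if it has an answer set for that input. The following safe program $\Pi_{even}$ has the input symbol $p/1$ and no output symbols. It has only finite answer sets on finite inputs, and it accepts exactly those of even size.

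$$\begin{aligned}
rank(X,1)&\text{ :- }p(X);\ (\bot:p(Y),\,Y<X).\\
rank(X,N+1)&\text{ :- }rank(Y,N);\ p(X);\ Y<X;\ (\bot:p(Z),\,Y<Z,\,Z<X).\\
\bot&\text{ :- }rank(X,N);\ N\setminus2=1;\ (\bot:p(Y),\,X<Y).
\end{aligned}$$

**Proposition 5.**

*(a) No auxiliary-free program with only unconditional body elements has the behavior of the graph coloring encoding [10, Listing 1].*

*(b) No auxiliary-free program without arithmetic operations has the behavior of $\Pi_{even}$.*

*(c) No auxiliary-free program agrees with $\Pi_{even}$ on all finite sets of facts whose arguments are symbolic constants.*

*(d) There is a safe program without private recursion with which no auxiliary-free program agrees on all finite and infinite sets of integer facts.*

*(e) No safe auxiliary-free program has the behavior of $\Pi_{even}$.*

Part (e) rests on circuit lower bounds for parity. Shen and Zhao [18] used parity in a similar role for propositional programs without auxiliary atoms.

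### 5.2 Safe Elimination with Exponentiation

The obstacle in Proposition 5(e) is that the values of terms grow only polynomially. The language of CLINGO also has exponentiation. In this subsection we allow terms $t_1\mathbin{**}t_2$, evaluated over unbounded integers for nonnegative exponents, in the programs we construct.

A function is *elementary* if it is computable in time bounded by a fixed tower of exponentials. By a theorem of Mazzanti [15], every elementary function on $\mathbb N$ is a composition of constants, projections, addition, truncated subtraction, multiplication, integer division and exponentiation.

Such a function is therefore the value of a single term. Truncated subtraction is $(x-y+|x-y|)/2$. The conventions for zero arguments can be imposed using $1/(y+1)$, which is $1$ for $y=0$ and $0$ for $y>0$.

**Theorem 4.** *Let $\Pi$ and $C$ be as in Theorem 2. Suppose that there is an elementary function $e$ such that, for every input $I$, the integers in the answer sets of $\Pi\cup I$ have absolute value at most $e(\|I\|)$. Then some safe auxiliary-free program with exponentiation has the same behavior as $\Pi$. It consists of constraints and of choice rules whose bodies contain only input atoms and comparisons, so it is tight.*

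*Proof.* For $n\in\mathbb N$, let $T(n)$ be the set of $i\in\mathcal A$ such that bit $i$ of $n$ is $1$.

Whether $T(n)\in\mathcal B(\Pi)$ can be decided in elementary time. By Proposition 1(c), it suffices to try all sets of atoms over $C$ and the integers within the given bound. Each such set, and each of its subsets, is checked using Proposition 1(b). Hence there is a term $\chi(N)$ whose value at $n$ is $1$ if $T(n)\in\mathcal B(\Pi)$ and $0$ otherwise.

Choose a term $b(V)$ of the form $2\mathbin{**}(\cdots(2\mathbin{**}V))$, of sufficient height for the following to hold. For every $v\in\mathbb N$, each admissible atom whose integers have absolute value at most $\max(v,e(v))$ is below $b(v)$.

A *guard* is the comparison $V=0$, or a list $q(\mathbf Y);\ V=|Y_j|$, where $q$ is an input symbol and $j$ is one of its argument positions. For an input $I$, the largest value of $V$ satisfying a guard is $\|I\|$. We write $\mathbf X=t$ for the list of comparisons $X=t$ with $X$ in $\mathbf X$.

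For each guard $G$ and each output pattern $\alpha_j(\mathbf X)$, take the rule

$$\{\alpha_j(\mathbf X)\}\text{ :- }G;\ \mathbf X=(-b(V))..b(V);\ \iota_j(\mathbf X)<b(V).$$

Together with $I$, these rules have as answer sets exactly the sets $T\subseteq\mathcal A\cap[0,b(\|I\|))$ with $T^{in}=I$. They include all members of $\mathcal B(\Pi)$ with input $I$.

For each guard $G$, add the constraint

$$\bot\text{ :- }G;\ N=0..(2\mathbin{**}b(V));\ \chi(N)=0;\ \mathit{Code}.$$

Here $\mathit{Code}$ contains, for every pattern $\alpha_j(\mathbf X)$, the conditional literals

$$\alpha_j(\mathbf X):\mathbf X=(-N)..N,\ \beta_j=1\qquad\text{and}\qquad\bot:\alpha_j(\mathbf X),\ \beta_j=0,$$

where $\beta_j$ is the term $\big(N/(2\mathbin{**}\iota_j(\mathbf X))\big)\setminus2$.

A set $T\subseteq\mathcal A$ satisfies $\mathit{Code}$ iff $T=T(N)$. Every set generated by the choice rules equals $T(n)$ for some $n\le2^{b(\|I\|)}$. So the constraints remove exactly the generated sets that are outside $\mathcal B(\Pi)$. All the rules are safe by inspection. ∎

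## 6 Conclusions and Future Work

For finite inputs, and for atoms over the integers and finitely many constants, Theorem 1 determines which behaviors conditional literals and arithmetic can express without auxiliary predicates. In this setting, a safe program with finite answer sets never needs such predicates. Neither feature achieves this alone. Auxiliary predicates remain essential for keeping programs safe when exponentiation is unavailable.

Two questions remain open. The first is to characterize the behaviors of *safe* auxiliary-free programs in the language of [10], which are the ones most useful for refactoring. The second is to find an analogue of Theorem 1 for inputs with arbitrarily many symbolic constants. By Proposition 5(c), its conditions will have to be of a different kind.

## A Proofs of Propositions 1–5

### A.1 Preliminaries: Basic Facts

**Fact 1.** *Let $\langle H,T\rangle$ be an HT-interpretation.*

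1. *If $\langle H,T\rangle\models F$, then $T\models F$. Also, $\langle H,T\rangle\models\neg F$ iff $T\not\models F$.*
2. *The pair violates a constraint iff $T$ satisfies the body of some instance.*
3. *The pair violates a choice rule iff it satisfies the body of some instance that has a head atom in $T\setminus H$.*
4. *For atoms $a\in T\setminus H$ and $b$, the pair satisfies $b\to a$ iff $b\notin H$.*
5. *For an atom $b$, the pair satisfies $\neg\neg b\to b$ iff $b\notin T\setminus H$.*

*Proof.* The first claim of point 1 follows by induction on $F$. It implies the second claim and point 2.

For point 3, note that $a\vee\neg a$ is classically true and fails in $\langle H,T\rangle$ exactly when $a\in T\setminus H$.

In points 4 and 5, the implication is true in $T$. So it fails in the pair exactly when the pair satisfies the antecedent but not the consequent. ∎

**Fact 2.** *Every atom in an answer set $S$ of $\Pi\cup I$ belongs to $I$ or has a predicate symbol occurring in a head of $\Pi$.*

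*Proof.* Let $H$ be the set of atoms of $S$ with this property. If $\langle H,S\rangle$ satisfies the body of an instance, then so does $S$, and hence $S$ satisfies the head. The sets $H$ and $S$ agree on the head atoms. Thus $\langle H,S\rangle\models\Pi\cup I$, and $H=S$. ∎

### A.2 Proof of Proposition 1

(a) The translation of a ground literal or comparison is a finite formula that can be computed from it. So the truth of each implication in a conditional literal, in $T$ or in $\langle H,T\rangle$, is decidable relative to $H$ and $T$. The truth of the body of an instance is therefore $\Pi^0_1$, and the truth of the instance is $\Sigma^0_1$. Quantifying over instances gives a $\Pi^0_2$ condition. Minimality adds one universal set quantifier.

(b) The integer values of a term are bounded in absolute value by a polynomial in the absolute values of the integers substituted for its variables. A non-numeral value of a term occurs in the term or is substituted for one of its variables.

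Proceed by induction along the definition of bound variables. If the unconditional body elements of an instance hold in $T$, then its global variables have polynomially bounded integer values or non-numeral values from $\Pi$ and $T$. If in addition the conditions of a conditional literal hold in $T$, the same is true of its local variables. Choose $c$ to cover all these polynomials.

An instance with an unconditional body element false in $T$ is satisfied by $\langle H,T\rangle$, whatever the range of the local variables. Every other instance survives the restriction. Within it, the restriction deletes only implications whose antecedents are false in $T$, and $\langle H,T\rangle$ satisfies those.

(c) Let $S$ be an answer set. Let $H$ consist of the atoms of $S$ whose non-numeral arguments occur in $\Pi\cup I$. Suppose that $\langle H,S\rangle$ satisfies the body of an instance.

The unconditional unnegated atoms of that body hold in $H$. By safety, every value of a global variable, and hence of a head term, is a numeral or occurs in $\Pi\cup I$. So $H$ and $S$ agree on the head atoms, and $S$ satisfies the head. Thus $\langle H,S\rangle\models\Pi\cup I$, and $H=S$. ∎

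### A.3 Proof of Proposition 2

Define $\Phi(T)$ level by level. Let $K$ consist of $T$ and the atoms obtained at levels below $\ell$. Let $L$ be the least set of atoms of level $\ell$ such that $K\cup L$ satisfies the rules with heads of level $\ell$.

In the bodies of those rules, symbols of level $\ell$ occur only in unconditional unnegated atoms. So $L$ exists, and it consists of the atoms that have a finite derivation. The remaining body elements in each derivation step are $\Pi^0_1$ conditions on $K$. Hence $L$ is arithmetical in $K$. There are finitely many levels, so $\Phi$ is arithmetical.

Let $S$ be an answer set of $\Pi\cup J$ that agrees with $K$ on the public atoms and the lower levels. Since $S$ is a model, $L\subseteq S$. Obtain $H$ from $S$ by deleting the atoms of level $\ell$ outside $L$. Suppose that $\langle H,S\rangle$ satisfies the body of an instance. Then $S$ satisfies its body and its head.

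- If the head does not have level $\ell$, then $H$ and $S$ agree on its atoms.
- If it has level $\ell$, then the body atoms of level $\ell$ hold in $L$, and the other body elements hold in $K$. So the head atoms belong to $L$.

Thus $\langle H,S\rangle\models\Pi\cup J$, and $H=S$. By induction on levels, $S=T\cup\Phi(T)$.

If $\Pi$ has no private recursion, then $L$ consists of the head atoms of the instances of level $\ell$ whose bodies hold in $K$. For safe $\Pi$ and finite $K$, there are finitely many such instances by the proof of Proposition 1(b). ∎

### A.4 Proofs of Propositions 3 and 4

For $k,m,n\in\mathbb N$, put

$$\mathrm{set}(k,m,n)=\{i\in\mathcal A\mid i<k\text{ and }1+(i+1)m\text{ divides }n\}.$$

The following lemma is Gödel's coding argument.

**Lemma 1.** *Every $X\subseteq\mathcal A\cap[0,k)$ equals $\mathrm{set}(k,k!,n)$ for some $n$.*

*Proof.* Let $d_i=1+(i+1)k!$ for $i<k$. A prime dividing $d_i$ does not divide $k!$. If it also divided $d_{i'}$ with $i<i'<k$, it would divide $i'-i$, and hence $k!$. So the $d_i$ are pairwise coprime and greater than $1$. Take $n=\prod_{i\in X}d_i$. ∎

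We now define lists of conditional literals. The variables $K,M,N,N',\mathbf Y$ will be global, and the variables $\mathbf X$ will be local. Let $p$ be an output symbol.

For a pattern $\alpha=\alpha_j(\mathbf X)$, write $\iota$ for $\iota_j(\mathbf X)$ and $d$ for $1+(\iota+1)\times M$. Each list contains the displayed conditional literals for every pattern.

$$\begin{array}{ll}
\mathit{There}:& not\ not\ \alpha\ :\ \iota<K,\ N\setminus d=0\\
& not\ \alpha\ :\ \iota<K,\ N\setminus d\ne0\\[4pt]
\mathit{Here}_p:& \alpha\ :\ \iota<K,\ N'\setminus d=0\\
& p(\mathbf Y)\ :\ \alpha,\ \iota<K,\ N'\setminus d\ne0\\[4pt]
\mathit{Tail}_2:& \alpha\ :\ not\ not\ \alpha,\ \iota\ge K\\[4pt]
\mathit{Tail}_3:& not\ \alpha\ :\ \iota\ge K
\end{array}$$

The list $\mathit{Tail}_1$ is empty.

**Lemma 2.** *Let $H\subseteq T\subseteq\mathcal A$. Substitute natural numbers $k,m,n,n'$ for $K,M,N,N'$ and precomputed terms $\mathbf y$ for $\mathbf Y$. Then $\langle H,T\rangle$ satisfies*

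- *$\mathit{There}$ iff $T\cap[0,k)=\mathrm{set}(k,m,n)$;*
- *$\mathit{Here}_p$ iff $H\cap[0,k)=\mathrm{set}(k,m,n')$, provided that $p(\mathbf y)\in T\setminus H$;*
- *$\mathit{Tail}_2$ iff $T\setminus H\subseteq[0,k)$;*
- *$\mathit{Tail}_3$ iff $T\subseteq[0,k)$.*

*Proof.* If a non-numeral is substituted for a variable of $\mathbf X$, then $\iota$ has no value, and the corresponding implication is trivially true. The remaining substitutions, over all patterns, run through the atoms $i\in\mathcal A$. For each of them, $\iota$ has the value $i$, and $d$ has the positive value $1+(i+1)m$.

Evaluate the comparisons. The list $\mathit{There}$ asserts $\neg\neg i$ for the members $i$ of $\mathrm{set}(k,m,n)$, and $\neg i$ for the other atoms below $k$. The list $\mathit{Here}_p$ asserts $i$ for the members of $\mathrm{set}(k,m,n')$, and $i\to p(\mathbf y)$ for the other atoms below $k$. The lists $\mathit{Tail}_2$ and $\mathit{Tail}_3$ assert $\neg\neg i\to i$ and $\neg i$, respectively, for all atoms $i\ge k$. The claims follow from points 1, 4 and 5 of Fact 1. ∎

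*Proof of Proposition 3.* We start with (b). Fix $t\in\{1,2,3\}$. The tuples $(k,m,n,n')$ such that

$$\big(k,\ \mathrm{set}(k,m,n'),\ \mathrm{set}(k,m,n)\big)\in W_t \tag{6}$$

form a $\Sigma^0_2$ set. Let $P_t$ be a polynomial for this set as in (3). For each output symbol $p$, take the rule

$$\begin{aligned}\{p(\mathbf Y)\}\text{ :- }\ &K=|K|;\ M=|M|;\ N=|N|;\ N'=|N'|;\ U=|U|;\\ &\big(\bot:P_t(K,M,N,N',U,\mathbf Z)=0\big);\ \mathit{There};\ \mathit{Here}_p;\ \mathit{Tail}_t.\end{aligned} \tag{7}$$

The first five comparisons make their variables global, and they hold exactly when these variables are natural numbers. The variables $\mathbf Z$ are local. So the conditional literal containing $P_t$ says that $P_t$ has no integer zero in $\mathbf Z$. By (3), it holds for some natural value of $U$ iff (6) holds.

Apply point 3 of Fact 1 and Lemma 2. The pair $\langle H,T\rangle$ violates (7) iff $T\setminus H$ contains an atom $p(\mathbf y)$ and there are $k,m,n,n'$ such that

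- condition (6) holds,
- the triple in (6) is the $k$-th snapshot of $\langle H,T\rangle$, and
- the pair satisfies $\mathit{Tail}_t$.

By Lemma 1, every snapshot has the form of the triple in (6), with $m=k!$. So the rules (7), for all output symbols $p$, are violated exactly when there is a violation of type $t$. Take them for all three values of $t$.

For (a), let $P$ be a polynomial as in (3) for the set of triples $(k,m,n)$ with $\mathrm{set}(k,m,n)\in W$. By the same argument, a pair with $T\subseteq\mathcal A$ violates

$$\bot\text{ :- }K=|K|;\ M=|M|;\ N=|N|;\ U=|U|;\ \big(\bot:P(K,M,N,U,\mathbf Z)=0\big);\ \mathit{There};\ \mathit{Tail}_3$$

iff $T$ is finite and belongs to $W$.

Let $C=\{c_1,\dots,c_r\}$. For each public symbol $q$ and each of its argument positions $i$, add

$$\bot\text{ :- }q(\mathbf Y);\ Y_i\ne c_1;\ \dots;\ Y_i\ne c_r;\ (\bot:Y_i=Y_i+0).$$

The last body element holds iff $Y_i$ is not a numeral. So these constraints are violated iff $T\not\subseteq\mathcal A$. ∎

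*Proof of Proposition 4.* Necessity follows from Proposition 1(a) and point 1 of Fact 1.

For sufficiency, use Proposition 3 with

$$W=\{T\mid\langle T,T\rangle\notin\mathcal M\},\qquad W_1=W_2=\emptyset,\qquad W_3=\{(k,H,T)\mid\langle H,T\rangle\notin\mathcal M\}.$$

Since $In=\emptyset$, all admissible atoms are output atoms. A pair with finite $T\subseteq\mathcal A$ therefore violates the resulting program iff $\langle T,T\rangle\notin\mathcal M$, or $H\ne T$ and $\langle H,T\rangle\notin\mathcal M$. By the closure assumption, this is equivalent to $\langle H,T\rangle\notin\mathcal M$. ∎

### A.5 Proof of Proposition 5

Let $\Pi$ be auxiliary-free, and let $I$ be any set of input atoms. As in (2), $I$ is an answer set of $\Pi\cup I$ iff $I\models\Pi$. If $Out=\emptyset$, no other set can be an answer set.

**(a)** The encoding has the input symbols $vtx/1$, $col/1$, $edge/2$ and the output symbol $asg/2$. For the input $I=\{vtx(1),col(1),\dots,col(n)\}$, the members of its behavior are the sets $I\cup\{asg(1,c)\}$ with $1\le c\le n$.

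Suppose that $\Pi$ has this behavior, and that each of its bodies has at most $\ell$ elements, all unconditional. Take $n>\ell+1$. Since $I\notin\mathcal B(\Pi)$, some instance is false in $I$.

Its falsity is witnessed by the truth values of at most $\ell+1$ atoms: one for each body literal and one for the head. Choose $c\le n$ such that $asg(1,c)$ is not among them. The same instance is false in $I\cup\{asg(1,c)\}$, a contradiction.

**(b) and (c)** Call two structures *$q$-equivalent* if they satisfy the same first-order sentences of quantifier rank at most $q$. We use three standard facts about linear orders with finitely many colors [17].

- There are finitely many $q$-equivalence classes.
- Ordered sums respect $q$-equivalence.
- For $m\ge2^q$, the sums of $m$ and of $m+1$ copies of an order are $q$-equivalent.

Let $s_1<s_2<\cdots$ be an infinite sequence in a colored order. Consider the intervals $[s_i,s_j)$ and the final segments $[s_i,\infty)$, each with an additional color $p$ on its first point only. By Ramsey's theorem, we may pass to a subsequence on which all the intervals are $q$-equivalent, and so are all the final segments.

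Now give the color $p$ to $s_1,\dots,s_n$. The order becomes the sum of a fixed initial segment, $n-1$ such intervals, and one such final segment. For large $n$, its $q$-equivalence class therefore does not depend on $n$. So no sentence of rank $q$ defines the parity of $p$ on the finite subsets of the sequence. The same holds for decreasing sequences.

The condition $I\models\Pi$ is expressed over standard interpretations by the first-order sentence $\tau^*\Pi$ of [10].

For (b), this sentence mentions only the order, $p$, and finitely many constants, which we treat as colors. Apply the preceding argument to the sequence of positive integers.

For (c), write the arithmetic operations as relations on numerals, and let $q$ be the resulting quantifier rank. The symbolic constants form an interval of the order and take part in no arithmetic relation. Color this interval by $p$ and by the constants of $\Pi$.

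If two inputs give $q$-equivalent colored intervals, then they give $q$-equivalent interpretations: in the Ehrenfeucht–Fraïssé game, copy all moves outside the interval. The interval is infinite, so it contains an infinite monotone sequence, and the preceding argument applies.

**(d)** Take $In=\{p/1\}$, $Out=\emptyset$, and the rules

$$last\text{ :- }p(X);\ (\bot:p(Y),\,X<Y).\qquad\qquad\bot\text{ :- }not\ last.$$

Among the subsets of $\{p(n)\mid n\in\mathbb N\}$, this program accepts exactly the finite nonempty ones. They form a countable dense subset of Cantor space. By the Baire category theorem, such a set is not $G_\delta$, and hence not $\Pi^0_2$. But the condition $I\models\Pi$ is $\Pi^0_2$ by Proposition 1(a).

**(e)** Suppose that $\Pi$ is safe and has the behavior of $\Pi_{even}$. Consider the inputs $I\subseteq\{p(1),\dots,p(n)\}$.

By Proposition 1(b), all variables can be restricted to a single set of polynomially many terms, with polynomially bounded integers, without changing whether $I\models\Pi$. Each ground literal then becomes a disjunction of polynomial size. Replace all atoms other than $p(1),\dots,p(n)$ by $\bot$.

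The result is a formula of constant depth and polynomial size, with unbounded conjunctions and disjunctions, that computes the parity of $n$ bits. No such family of formulas exists [1,7]. ∎
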